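# Weighted energy-dissipation functionals and the effective kinetics of scalar microstructures

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 35K55, 49J45, 74N15.

*Key words and phrases.* Variational principle, relaxation, microstructure evolution, causal limit.

**Abstract.** We identify the causal limit of *weighted energy-dissipation* functionals for scalar fields with a nonconvex superlinear energy density and a slope-dependent dissipation potential of quadratic growth, on convex domains with homogeneous Dirichlet conditions. The effective dissipation potential is found by minimizing the dissipation among the microstructures of least energy. If it is continuous and uniformly convex in the rate, exponentially accurate approximate minimizers converge to the unique viscosity-type solution of the effective equation. Continuity holds in one dimension, for finitely many admissible slopes, and for generic smooth energies. Uniform convexity holds for linear kinetic laws. Under continuity alone, convergence holds after adding to the force any constant outside a countable set. For linear kinetics with continuous effective mobility and regular data, we also prove that the microstructure has maximal mean mobility wherever the field moves.

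## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded convex domain and $Q\doteq\Omega\times(0,T)$. Consider a scalar field $u$ with energy density $W(\nabla u)$ and dissipation potential $\psi(\nabla u,u_t)$. Under a force $f$, its evolution is formally governed by

$$\partial_r\psi(\nabla u,u_t)-\operatorname{div}\partial W(\nabla u)\ni f\ \text{ in } Q,\qquad u=0\ \text{ on }\partial\Omega,\qquad u(0)=u_0.\tag{1.1}$$

The model case is that of *linear kinetics*, $\psi(q,r)=r^2/(2m(q))$, where $m(q)$ is the mobility of the phase, or facet, of slope $q$. In phase transitions and crystal growth $W$ has several wells. Then (1.1) is ill-posed, the slope oscillates on a fine scale, and one asks for the law obeyed by the macroscopic field.

Mielke & Ortiz [MO08] proposed to find such laws by minimizing over entire trajectories. The *weighted energy-dissipation* (WED) functional of (1.1) is

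$$I_\varepsilon(v)\doteq\int_Q \mathrm e^{-t/\varepsilon}\Big(\psi(\nabla v,v_t)+\frac1\varepsilon\big(W(\nabla v)-fv\big)\Big),\tag{1.2}$$

defined on the set $K(u_0)$ of those $v\in W^{1,1}(Q)$ which attain the initial and boundary data. Minimizers need not exist. We call $v_\varepsilon\in K(u_0)$ *approximate minimizers* if

$$I_\varepsilon(v_\varepsilon)\le\inf_{K(u_0)}I_\varepsilon+\beta_\varepsilon\,\mathrm e^{-T/\varepsilon},\qquad 0<\beta_\varepsilon\to0.\tag{1.3}$$

The macroscopic evolution should be their *causal limit* as $\varepsilon\to0$.

Conti & Ortiz [CO08] relaxed (1.2) at fixed $\varepsilon$ for a bistable bar and for a growing film, both with constant mobility. Mielke & Stefanelli [MS11] established the causal limit for $\lambda$-convex gradient flows in Hilbert spaces and applied it to these two models. Their argument requires the relaxation of $I_\varepsilon$ to be again a WED functional, with the same quadratic dissipation [MS11, Cor. 5.5]. This fails in general once the phases have different mobilities, because energy and dissipation then compete for the same microstructure. Ortiz [Ort26] has recently pointed out that the examples of [CO08] provide no general closure principle for state-dependent kinetics.

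This paper proves such a principle for scalar fields. Let $\overline W$ be the convex envelope of $W$ and $C\doteq\{\overline W<\infty\}$. For $p\in C$, the *microstructures of least energy* are the elements of

$$\mathcal M(p)\doteq\Big\{\nu\ \text{probability on }\mathbb R^n:\ \int q\,\mathrm d\nu=p,\ \int W\,\mathrm d\nu=\overline W(p)\Big\}.$$

The *effective dissipation potential* is

$$\overline\psi(p,r)\doteq\min\Big\{\int\psi\,\mathrm d\mu:\ \mu\ \text{probability on }\mathbb R^n\times\mathbb R\text{ with barycenter }(p,r)\text{ and first marginal in }\mathcal M(p)\Big\}.\tag{1.4}$$

Note that $\overline\psi$ depends on $W$. For linear kinetics, the Cauchy-Schwarz inequality gives

$$\overline\psi(p,r)=\frac{r^2}{2\overline m(p)},\qquad \overline m(p)\doteq\max_{\nu\in\mathcal M(p)}\int m\,\mathrm d\nu.\tag{1.5}$$

The *effective problem* reads

$$\partial_r\overline\psi(\nabla u,u_t)-\operatorname{div}\partial\overline W(\nabla u)\ni f\ \text{ in } Q,\qquad u=0\ \text{ on }\partial\Omega,\qquad u(0)=u_0.\tag{1.6}$$

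The general assumptions are listed in (2.1). In short, $W$ is superlinear and may take the value $\infty$, $\overline W$ is continuous on its closed domain, which has $0$ in its interior, $\psi$ is continuous with quadratic growth in the rate, $f$ is continuous, and $u_0$ is Lipschitz with $\nabla u_0\in C$. We also use the conditions

$$\overline\psi\ \text{ is continuous on } C\times\mathbb R,\tag{H1}$$

$$\text{there is }\kappa>0\text{ such that } r\mapsto\overline\psi(p,r)-\tfrac\kappa2r^2\ \text{ is convex for all } p\in C.\tag{H2}$$

Condition (H1) holds for every $\psi$ if $n=1$, if $W$ allows finitely many slopes, or if $W$ is a generic smooth density. Condition (H2) holds for all linear kinetics. See Proposition 2.2.

**Theorem 1.1** (Causal limit)**.** *Assume* (2.1), (H1), *and* (H2). *Then* (1.6) *has a unique solution $u$ in the sense of Definition 3.2, and all approximate minimizers converge to $u$ in $L^1(Q)$. Minimizers of the relaxations of $I_\varepsilon$ converge to $u$ in $L^\infty(\Omega\times(0,T'))$ for all $T'<T$.*

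For linear kinetics we also describe the microstructure. Let $\phi(v)\doteq\int_\Omega\overline W(\nabla v)$ for $v\in W^{1,1}_0(\Omega)\cap L^2(\Omega)$ and $\phi\doteq\infty$ elsewhere in $L^2(\Omega)$.

**Theorem 1.2** (Maximal mobility)**.** *Assume* (2.1), (H1), *and linear kinetics. Let $f\in C^1(\overline Q)$ and let $\partial\phi(u_0)$ contain a bounded function, as is the case for $u_0=0$. Then $u$ is Lipschitz and*

$$\xi+\partial\phi(u)\ni f\quad\text{a.e. in }(0,T),\qquad\text{where }\ \xi\doteq u_t/\overline m(\nabla u).\tag{1.7}$$

*Approximate minimizers converge to $u$ in $C([0,T];L^2(\Omega))$, and*

$$\partial_tv_\varepsilon-m(\nabla v_\varepsilon)\,\xi\to0\quad\text{in }L^2(\Omega\times(0,T'))\ \text{ for all }T'<T.\tag{1.8}$$

*Every Young measure $\nu$ generated by a subsequence of $\nabla v_\varepsilon$ satisfies*

$$\nu\in\mathcal M(\nabla u)\ \text{ a.e. in }Q,\qquad\int m\,\mathrm d\nu=\overline m(\nabla u)\ \text{ a.e. in }\{u_t\ne0\}.\tag{1.9}$$

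Thus all phases feel the same driving force $\xi$, each moves with its own mobility, and the fastest mixture of least energy is selected. Inclusion (1.7) alone does not determine $u$ (Subsection 7.2). The causal limit also enforces an entropy condition, which is built into Definition 3.2.

The main difficulty is that (1.6) is nonlinear in $\nabla u$, while $\overline W$ is flat exactly where microstructure forms. The energy therefore gives no compactness for the gradients, even after relaxation. Nor is there an $L^2$ contraction as in [MS11]. We use instead that a translation in time multiplies the weight in (1.2) by a constant. As a consequence, sup-convolutions in space-time of relaxed minimizers are one-sided minimizers. These are semiconvex, so their gradients are compact and the causal limit can be taken. A comparison principle then closes the gap between sup- and inf-convolutions.

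Theorem 1.1 is proved in Sections 2–4. Section 5 treats kinetics which violate (H2) and may be nonconvex in the rate. Theorem 1.2 is proved in Section 6, and Section 7 contains examples. Vector-valued fields and history-dependent kinetics are not covered.

Let us comment on related work. Since [MS11], the causal limit has been established for nonconvex lower semicontinuous energies [AS16], in metric spaces [RSSS19, GQ26], jointly with $\Gamma$-convergence [LM19], and for semilinear flows with state-dependent dissipation [ASV24]; see the survey [Ste25]. Further WED relaxations are computed in [LOR09, SS11]. We know of no earlier identification of the causal limit in which the microstructure favored by the energy changes the kinetic law. Effective mobilities do appear in other approaches. Gurtin, Soner, & Souganidis [GSS95] use one for planar curves with infinitesimal wrinkles, and Otto [Ott99] obtains an entropy solution from a relaxed incremental scheme for porous media flow. Equations with singular diffusion and slope-dependent mobility are studied by other methods in [CMNP19, GP20].

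Several of our tools are borrowed. Sup-convolutions come from the theory of viscosity solutions [JLS88] and are used to produce weak subsolutions in [JJ12]. The overall scheme is that of Barles & Souganidis [BS91]. The variations used in Lemma 4.3 follow [BDM14], and the time reparametrizations of Subsection 6.2 follow [ST12].

## 2. Preliminaries

2.1. **General assumptions.** Throughout the paper we assume that

$$W:\mathbb R^n\to(-\infty,\infty]\ \text{ is lower semicontinuous and }\ W(q)/|q|\to\infty\ \text{ as }|q|\to\infty,\tag{2.1a}$$

$$C\ \text{ is closed},\quad 0\in\operatorname{int}C,\quad\overline W\ \text{ is continuous on }C,\tag{2.1b}$$

$$\psi\in C(\mathbb R^n\times\mathbb R),\quad\psi(q,0)=0,\quad r^2/c_0\le\psi(q,r)\le c_0(1+r^2)\ \text{ for some } c_0>0,\tag{2.1c}$$

$$f\in C(\overline Q),\quad u_0\ \text{ is $R$-Lipschitz},\quad u_0=0\ \text{ on }\partial\Omega,\quad\nabla u_0\in C\ \text{ a.e.}\tag{2.1d}$$

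Condition (2.1b) is automatic for finite $W$. It also holds if $\{W<\infty\}$ is a finite set with $0$ in the interior of its convex hull.

Subtracting an affine function from $W$ changes $I_\varepsilon$ and $\phi$ by constants and leaves $\mathcal M$ unchanged. Hence we assume $W\ge\overline W\ge\overline W(0)=0$.

We write $y=(x,t)$ and $Dv\doteq(\nabla v,v_t)$, take $\varepsilon\in(0,1)$, and extend $u_0$ and the elements of $K(u_0)$ by zero for $x\notin\Omega$. The modulus of continuity of $f$ is $\omega$. The letter $c$ denotes constants which may change from line to line and, outside Subsection 2.4, do not depend on $\varepsilon$. The class of problems (2.1) is invariant under $v\mapsto-v$, so one-sided statements are proved on one side only.

2.2. **Convex envelopes.** Let $\ell:\mathbb R^k\to[0,\infty]$ be lower semicontinuous and superlinear. We recall that its convex envelope has the same properties, and that its value at $P$ is the least value of $\int\ell\,\mathrm d\mu$ among probabilities with barycenter $P$. If finite, this value is attained by a measure of finite support [ET76, Ch. IX]. Moreover, a sequence of probabilities with $\int\ell\,\mathrm d\mu_j$ bounded has a subsequence which converges narrowly, together with its barycenters.

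Set $\ell_\varepsilon(q,r)\doteq W(q)+\varepsilon\psi(q,r)$ and let $L_\varepsilon$ be its convex envelope. Its domain is $C\times\mathbb R$, where we define $\psi_\varepsilon$ by

$$L_\varepsilon(p,r)=\overline W(p)+\varepsilon\psi_\varepsilon(p,r).$$

**Lemma 2.1** (Expansion of the envelope)**.** *The functions $\psi_\varepsilon(p,\cdot)$ are convex, vanish at $0$, satisfy the bounds in* (2.1c), *and increase to $\overline\psi(p,\cdot)$ as $\varepsilon\downarrow0$. Under* (H1) *the convergence is uniform on bounded subsets of $C\times\mathbb R$.*

*Proof.* Convexity is clear. Minimizing over probabilities with barycenter $(p,r)$, we have

$$\psi_\varepsilon(p,r)=\min_\mu\Big\{\int\psi\,\mathrm d\mu+\frac1\varepsilon\Big(\int W\,\mathrm d\mu-\overline W(p)\Big)\Big\}.$$

The second term is nonnegative and vanishes exactly for the competitors in (1.4). Hence $\psi_\varepsilon$ is monotone in $\varepsilon$ and bounded by the infimum in (1.4). The choice $\mu=\nu\otimes\delta_r$ with $\nu\in\mathcal M(p)$ gives the upper bounds, and Jensen's inequality gives the lower one.

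Optimal measures $\mu_\varepsilon$ satisfy $\int\psi\,\mathrm d\mu_\varepsilon\le c$ and $\int W\mathrm d\mu_\varepsilon\le\overline W(p)+c\varepsilon$. A limit point $\mu$ is therefore a competitor in (1.4), and $\int\psi\,\mathrm d\mu\le\lim\psi_\varepsilon(p,r)$. This proves attainment in (1.4) and pointwise convergence. By (2.1b) each $\psi_\varepsilon$ is lower semicontinuous, so the last assertion follows from Dini's theorem. $\square$

Convexity and the growth bounds imply, for all $p\in C$,

$$|\psi_\varepsilon(p,r+s)-\psi_\varepsilon(p,r)|\le c|s|(1+|r|+|s|),\tag{2.2}$$

$$\psi_\varepsilon(p,r+s)\ge\psi_\varepsilon(p,r)+rs/c_0\quad\text{for } r,s\ge0.\tag{2.3}$$

2.3. **Validity of (H1) and (H2).**

**Proposition 2.2.** *Condition* (H1) *holds in each of the following cases:*

(a) *$\psi$ does not depend on $q$;*

(b) *$\{W<\infty\}$ is a finite set;*

(c) *for each $p\in C$, either $\mathcal M(p)$ is a singleton or $\overline W$ is affine near $p$.*

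*Case* (c) *includes $n=1$. For $W$ in a residual subset of the smooth superlinear densities, in the Whitney topology, all $\mathcal M(p)$ are singletons.*

*Condition* (H2) *holds for linear kinetics. It also holds if all $\mathcal M(p)$ are singletons and $r\mapsto\psi(q,r)-\kappa r^2/2$ is convex for all $q$.*

*Proof.* Let $^*$ denote conjugation in the rate. The function $\psi^*(\cdot,\xi)$ is bounded and continuous. Choosing for each $q$ the smallest maximizer of $\xi r-\psi(q,r)$, we find

$$\overline\psi{}^*(p,\xi)=\max_{\nu\in\mathcal M(p)}\int\psi^*(q,\xi)\,\mathrm d\nu(q).\tag{2.4}$$

This is convex in $\xi$, with quadratic bounds from above and below which are uniform in $p$. Hence (H1) follows once (2.4) is continuous in $p$. This settles (a).

Let $p_j\to p$ in $C$. By (2.1b), every sequence $\nu_j\in\mathcal M(p_j)$ has a limit point in $\mathcal M(p)$. Thus (2.4) is upper semicontinuous, and it is continuous at $p$ if $\mathcal M(p)$ is a singleton. In the other cases it suffices to approximate a given $\nu\in\mathcal M(p)$ by elements of $\mathcal M(p_j)$.

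If $\overline W$ is affine on a closed ball centered at $p$, write $p_j=(1-\lambda_j)p+\lambda_jp_j'$ with $p_j'$ in the ball and $\lambda_j\to0$. Then take $(1-\lambda_j)\nu+\lambda_j\nu_j'$ with $\nu_j'\in\mathcal M(p_j')$. In case (b), $\mathcal M(p)$ is the set of nonnegative solutions of a fixed linear system with right-hand side $(1,p,\overline W(p))$. Such sets, when nonempty, depend Lipschitz continuously on the right-hand side [Hof52].

If $n=1$ and $\nu\in\mathcal M(p)$ is not $\delta_p$, then $\overline W$ is affine on the convex hull of the support of $\nu$. This hull is a neighborhood of $p$, so (c) holds.

If $W$ is smooth, all measures in $\mathcal M(p)$ are supported in a set of points at which $W$ has one and the same tangent plane. For $k$ distinct points, $3\le k\le n+2$, a common tangent plane imposes $(n+1)(k-1)$ conditions on the 1-jets of $W$. Affine dependence of the points imposes at least $n-k+2$ more. The total, $nk+1$, exceeds the dimension $nk$ of the space of $k$-tuples. By the multijet transversality theorem [GG73, Thm. II.4.13], for residual $W$ points with a common tangent plane are affinely independent. The barycenter then determines $\nu$.

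Finally, (H2) for linear kinetics follows from (1.5), since $m$ is bounded by (2.1c). In the last case $\partial_\xi\psi^*(q,\cdot)$ is $1/\kappa$-Lipschitz, and (2.4) transfers this property to $\overline\psi{}^*$. $\square$

2.4. **Relaxation at fixed $\varepsilon$.** For $g\in L^\infty(Q)$ let

$$J_\varepsilon(v;g)\doteq\int_Q\mathrm e^{-t/\varepsilon}\big(L_\varepsilon(Dv)-gv\big)\quad\text{for }v\in K(u_0),$$

and $J_\varepsilon\doteq\infty$ elsewhere in $L^1(Q)$. Since $L_\varepsilon$ is convex, lower semicontinuous, and superlinear, $J_\varepsilon(\cdot;g)$ is convex and lower semicontinuous on $L^1(Q)$ and attains its minimum.

The next result is of classical type. We prove it because of the constraints and the initial condition. The pyramids in Step 3 are in the spirit of [Cel93].

**Proposition 2.3** (Relaxation)**.** *The lower semicontinuous envelope of $I_\varepsilon$ in $L^1(Q)$ is $J_\varepsilon(\cdot;f)/\varepsilon$. In particular, $\varepsilon\inf I_\varepsilon=\min J_\varepsilon(\cdot;f)$.*

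*Proof.* We drop the index $\varepsilon$. Since $L\le\ell$, we only have to recover a given $v$ with $J(v;f)<\infty$.

*Step 1: smoothing.* Assume that $\Omega$ contains the ball $B_b(0)$, and let $\varphi_\sigma$ be a standard mollifier with compact support in $B_{b\sigma}(0)$. Define

$$S_\sigma z\doteq(1-\sigma)^2\,\varphi_\sigma*z\big(\cdot/(1-\sigma)\big),\qquad 0<\sigma<1,\tag{2.5}$$

acting in $x$. If $z$ vanishes outside $\Omega$ and $\nabla z\in C$, then $S_\sigma z$ has compact support in the convex set $\Omega$ and gradient in $(1-\sigma)C\subset\operatorname{int}C$. As $L\ge L(0)=0$ and $L(p,\cdot)$ is minimal at $0$, Jensen's inequality shows that $S_\sigma$ does not increase $\int_\Omega L(Dz)$.

Extend $v$ by $u_0$ for $t<0$ and mollify in time with a kernel supported in $(\delta,2\delta)$. The result $v^\delta$ equals $u_0$ for $t\le\delta$. Put $w(t)\doteq S_{\sigma(t)}v^\delta(t)$, where $\sigma$ is $C^1$, vanishes only at $t=0$, is constant for $t\ge\delta$, and has $0\le\sigma'\le1$. Then $w\in K(u_0)\cap C^1(Q)$ and $\nabla w\in\operatorname{int}C$. For $t\le\delta$, $Dw$ is bounded independently of $\delta$ because $u_0$ is Lipschitz. Hence

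$$\int_Q\mathrm e^{-t/\varepsilon}L(Dw)\le\int_Q\mathrm e^{-t/\varepsilon}L(Dv)+c\delta,$$

and $w\to v$ in $L^1(Q)$ as $\delta\to0$. It remains to recover $w$.

*Step 2: a cell.* Fix $\eta>0$, $P\in\operatorname{int}C\times\mathbb R$, and $Z\in\partial L(P)$. Let $\{P+a_i\}$ be the finite support of an optimal measure for $L(P)$. Then $0\in\operatorname{co}\{a_i\}$ and $\ell(P+a_i)=L(P)+Z\cdot a_i$. Choose also finitely many $b_j$ with $\ell(P+b_j)<\infty$ and $0\in\operatorname{int}\operatorname{co}\{b_j\}$. For integers $k\ge2$ let

$$h(y)\doteq\max\Big\{\max_ia_i\cdot y-1,\ \max_jb_j\cdot y-k\Big\},\qquad E_k\doteq\{h\le0\}.$$

The set $E_k$ is a bounded polytope and $\int_{E_k}Dh=0$. Since $\max_ia_i\cdot y\ge0$, we have $Dh\in\{a_i\}$ a.e. in $E_{k-1}$. Thus

$$\int_{E_k}\big(\ell(P+Dh)-L(P)\big)=\int_{E_k}\big(\ell(P+Dh)-L(P)-Z\cdot Dh\big)\le c\,(|E_k|-|E_{k-1}|),$$

with $c$ independent of $k$. As $|E_k|$ grows at most polynomially, we can fix $k$ so that the right-hand side is at most $\eta|E_k|$.

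*Step 3: covering.* Given $y_0\in Q$, apply Step 2 with $P=Dw(y_0)$ and set

$$w_s(y)\doteq w(y_0)+P\cdot(y-y_0)+s\,h\big((y-y_0)/s\big).$$

Let $B$ be a closed ball centered at $0$, with $h\ge1$ outside $B$, and let $A_s\doteq\{w_s\le w\}\cap(y_0+sB)$. As $s\to0$, $(w_s-w)(y_0+s\,\cdot)/s\to h$ uniformly on $B$. So $(A_s-y_0)/s\to E_k$ in measure. For small $s$, the function $(w_s-w)1_{A_s}$ is Lipschitz, compactly supported in $Q$, and bounded by $\eta$, and

$$\int_{A_s}\mathrm e^{-t/\varepsilon}\ell(Dw_s)\le\int_{A_s}\big(\mathrm e^{-t/\varepsilon}L(Dw)+2\eta\big).$$

By Vitali's theorem for regular families of closed sets, countably many disjoint sets of this kind cover almost all of $Q$. Add the corresponding functions $(w_s-w)1_{A_s}$ to $w$. The series converges in $W^{1,1}(Q)$, because $|P|\le\ell(P)+c$. The resulting $\tilde v\in K(u_0)$ satisfies $|\tilde v-w|\le\eta$ and $\varepsilon I(\tilde v)\le J(w;f)+c\eta$. $\square$

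## 3. Effective equation

From now on (H1) is assumed.

3.1. **Notion of solution.** Let $\xi^-(p,r)\le\xi^+(p,r)$ be the one-sided derivatives of $\overline\psi(p,\cdot)$ at $r$. A *cylinder* is a set $U=G\times(t_0,t_1)$ with $G$ bounded and open and $0\le t_0<t_1<\infty$. Its parabolic boundary is denoted by $\partial_pU$. A *test function* is a nonnegative Lipschitz function with compact support in $U$.

**Definition 3.1.** Let $g\in L^\infty(U)$, and let $w$ be Lipschitz on $U$ with $\nabla w\in C$ a.e. We call $w$ a *subsolution for $g$* in $U$ if

$$\int_U\Big(\overline W(\nabla w-\nabla\zeta)-\overline W(\nabla w)+\big(g-\xi^-(Dw)\big)\zeta\Big)\ge0\tag{3.1}$$

for all test functions $\zeta$. We call it a *supersolution for $g$* if, for all test functions,

$$\int_U\Big(\overline W(\nabla w+\nabla\zeta)-\overline W(\nabla w)-\big(g-\xi^+(Dw)\big)\zeta\Big)\ge0.\tag{3.2}$$

A subsolution (supersolution) is *regular* if it is the restriction of a semiconvex (semiconcave) function on $\mathbb R^{n+1}$.

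**Definition 3.2.** A function $u\in C(\overline G\times[0,T))$ is a *solution for $f$* in $G\times(0,T)$ if the following holds. For every $\delta>0$ and every cylinder $U\Subset G\times(0,T)$, there are a regular subsolution for $f+\delta$ and a regular supersolution for $f-\delta$ in $U$, both within $\delta$ of $u$ on $U$. A *solution of* (1.6) is a solution for $f$ in $Q$ which equals $u_0$ on $\partial_pQ$.

For smooth $\overline W$ and $\overline\psi$, (3.1) and (3.2) are the usual weak inequalities. Semiconvexity and semiconcavity play the role of the entropy condition, as for Hamilton-Jacobi equations.

3.2. **Comparison.** In the next lemma $\kappa$ is the constant of (H2). If (H2) is not assumed, the lemma holds with $\kappa=0$.

**Lemma 3.3** (Comparison)**.** *Let $w_1$ be a regular subsolution for $g_1$ and $w_2$ a regular supersolution for $g_2$ in $U$. If $\gamma>0$ and $\operatorname{ess\,sup}(g_1-g_2)<\kappa\gamma$, then*

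$$w_1-w_2\le\sup_{\partial_pU}(w_1-w_2)+\gamma t\quad\text{in }U.$$

*Proof.* Suppose not. Then there is a smooth nondecreasing $\chi(t)\ge0$ such that $z\doteq w_1-w_2-\gamma t-\chi$ satisfies $z_*\doteq\max_{\overline U}z>\max_{\partial U}z$. For small $\eta>0$, the nonempty open set $A\doteq\{z>z_*-\eta\}\cap U$ has distance larger than $\sqrt\eta$ from $\partial U$. So $\zeta\doteq(z-z_*+\eta)^+$ is a test function.

On $A$ we have $\nabla w_1-\nabla\zeta=\nabla w_2$ and $\nabla w_2+\nabla\zeta=\nabla w_1$. When (3.1) and (3.2) are added, the terms with $\overline W$ cancel, and

$$\int_A\big(\xi^-(Dw_1)-\xi^+(Dw_2)-g_1+g_2\big)\zeta\le0.\tag{3.3}$$

Since $z$ is semiconvex, for a.e. $y\in A$ and all $|h|\le\sqrt\eta$,

$$z_*\ge z(y+h)\ge z_*-\eta+Dz(y)\cdot h-c|h|^2.$$

Hence $|Dz|\le c\sqrt\eta$ a.e. in $A$. Writing $Dw_i=(p_i,r_i)$, we obtain $|p_1-p_2|\le c\sqrt\eta$ and $s\doteq r_1-r_2\ge\gamma-c\sqrt\eta$. By $\kappa$-convexity,

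$$\xi^-(p_1,r_1)\ge\frac{\overline\psi(p_1,r_1)-\overline\psi(p_1,r_2)}s+\frac\kappa2s,\qquad\xi^+(p_2,r_2)\le\frac{\overline\psi(p_2,r_1)-\overline\psi(p_2,r_2)}s-\frac\kappa2s.$$

All arguments lie in a compact set independent of $\eta$. Thus (H1) gives $\xi^-(Dw_1)-\xi^+(Dw_2)\ge\kappa\gamma-\mathrm o(1)$ uniformly on $A$ as $\eta\to0$. This contradicts (3.3). $\square$

**Corollary 3.4.** *Assume* (H2). *If $u_1,u_2$ are solutions for $f_1,f_2$ in $U=G\times(0,T)$, then*

$$u_1-u_2\le\sup_{\partial_pU}(u_1-u_2)+\frac t\kappa\sup_U(f_1-f_2)^+.$$

*In particular,* (1.6) *has at most one solution.*

*Proof.* Fix $T'<T$. Apply Lemma 3.3 in $\{x\in G:\operatorname{dist}(x,\partial G)>\delta\}\times(\delta,T')$ to the approximations given by Definition 3.2. Then let $\delta\to0$, using uniform continuity on $\overline G\times[0,T']$. $\square$

3.3. **Stability.** For $0<h<1$ let $\xi_h(p,r)\doteq(\overline\psi(p,r)-\overline\psi(p,r-h))/h$. These functions are continuous and increase to $\xi^-$ as $h\downarrow0$.

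**Lemma 3.5** (Stability)**.** *Let $w_j$ be equi-Lipschitz on $U$, with $\nabla w_j\in C$ a.e., $w_j\to w$ uniformly, and $Dw_j\to Dw$ a.e. Assume that*

$$\liminf_{j\to\infty}\int_U\Big(\overline W(\nabla w_j-\nabla\zeta_j)-\overline W(\nabla w_j)+\big(g-\xi_h(Dw_j)\big)\zeta_j\Big)\ge0\tag{3.4}$$

*for all $h\in(0,1)$ and all equi-Lipschitz test functions $\zeta_j$ with $\nabla(w_j-\zeta_j)\in C$ a.e. Then $w$ is a subsolution for $g$.*

*Proof.* As $C$ is closed, $\nabla w\in C$ a.e. Let $\zeta$ be a test function. We may assume $\nabla(w-\zeta)\in C$ a.e., since otherwise (3.1) is trivial. Put

$$\delta_j\doteq\|w_j-w\|_\infty,\qquad\zeta_j\doteq(w_j-w+\zeta-\delta_j)^+.$$

Then $\zeta-2\delta_j\le\zeta_j\le\zeta$, and $w_j-\zeta_j=\min\{w_j,w-\zeta+\delta_j\}$ has spatial gradient in $C$. At a.e. point of $\{\zeta>0\}$ this gradient eventually equals $\nabla(w-\zeta)$. At a.e. point of $\{\zeta=0\}$ it equals $\nabla w_j$, which tends to $\nabla w=\nabla(w-\zeta)$. By (2.1b) and dominated convergence, (3.4) gives (3.1) with $\xi_h$ in place of $\xi^-$. Now let $h\downarrow0$. $\square$

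## 4. Proof of Theorem 1.1

4.1. **Barriers.** In this subsection $|g|\le F$, constants may depend on $F$, and $J\doteq J_\varepsilon(\cdot;g)$. A *supporting function* is an affine function $l$, positive in $\Omega$ and vanishing at some point of $\partial\Omega$, whose gradient $N$ is a unit vector. In $\Omega$, the infimum of all supporting functions is $\operatorname{dist}(\cdot,\partial\Omega)$.

**Lemma 4.1** (Lateral barrier)**.** *For each supporting function $l$ there is a Lipschitz function $B(x)$ with $u_0\le B\le c\,l$ in $\overline\Omega$ such that, whenever $J(v)<\infty$,*

$$J(v)-J(v\wedge B)\ge\frac\varepsilon{c_0}\int_Q\mathrm e^{-t/\varepsilon}\,|\partial_t(v-B)^+|^2.\tag{4.1}$$

*Proof.* Note that $u_0\le R\,l$. Suppose first that $(R+1)N\notin C$, and take $B\doteq(R+1)l$. By separation there is a vector $z$ with $z\cdot q<(R+1)z\cdot N$ for all $q\in C$. In particular $z\cdot N>0$. Since $\nabla v\in C$, the function $v-B$ is nonincreasing in the direction $z$, and it vanishes on $\{l=0\}$. So $v\le B$ in $Q$ and (4.1) is trivial.

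Suppose now that $(R+1)N\in C$. Let $d\doteq\operatorname{diam}\Omega$ and, for $0\le\lambda\le d$,

$$\sigma(\lambda)\doteq\sigma_0+F(d-\lambda),\qquad\sigma_0\doteq1+\max\{\overline W(p):p\in C,\ |p|\le R+1\}.$$

Let $s(\lambda)$ be the smallest maximizer of $s\mapsto s\sigma(\lambda)-\overline W(sN)$. Comparison with $s=R+1$ gives $s(\lambda)\ge R$, and superlinearity gives $s(\lambda)\le c$. Define $B(x)\doteq\int_0^{l(x)}s(\lambda)\,\mathrm d\lambda$ and $\zeta\doteq(v-B)^+$.

Enclose $\Omega$ in a right cylinder $\Sigma\times(0,d)$ with axis $N$. At a fixed time, let $\hat\zeta(\lambda)$ be the mean of $\zeta$ on the section $\{l=\lambda\}$. The mean of $\nabla\zeta$ there is $\hat\zeta'(\lambda)N$. Jensen's inequality and the maximality of $s(\lambda)$ yield

$$\int_\Omega\big(\overline W(\nabla B+\nabla\zeta)-\overline W(\nabla B)\big)\ge|\Sigma|\int_0^d\sigma\hat\zeta'=F\int_\Omega\zeta.$$

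Since $L_\varepsilon(p,0)=\overline W(p)$ and $L_\varepsilon(p,r)\ge\overline W(p)+\varepsilon r^2/c_0$, inequality (4.1) follows. $\square$

**Lemma 4.2** (Attainment of the data)**.** *Every minimizer $v$ of $J$ satisfies*

$$|v(x,t)-u_0(x)|\le c\min\big\{\operatorname{dist}(x,\partial\Omega),\sqrt{t+\varepsilon}\big\}\quad\text{a.e. in }Q.\tag{4.2}$$

*Proof.* By (4.1), $(v-B)^+$ is constant in time, hence zero. Countably many supporting functions give the first bound.

For the second we use Legendre transforms as barriers, as in [Cel07]. Fix $k>0$ and $x_0\in\Omega$, and set

$$\Lambda\doteq c_0(F+nk+1),\qquad H(p)\doteq L_\varepsilon(p,\Lambda),\qquad H_R\doteq\sup\{H(p):p\in C,\ |p|\le R\},$$

$$b(x)\doteq u_0(x_0)+\frac1k\Big(H^*\big(k(x-x_0)\big)+H_R\Big).$$

By mollification, $u_0(x)-u_0(x_0)=p\cdot(x-x_0)$ for some $p\in C$ with $|p|\le R$. Fenchel's inequality then gives $b\ge u_0$. Moreover $b$ is locally Lipschitz and $k(x-x_0)\in\partial H(\nabla b)$ a.e. Hence $H(\nabla b)$ is bounded in $\Omega$, and

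$$\int_\Omega\big(H(\nabla b+\nabla z)-H(\nabla b)\big)\ge-nk\int_\Omega z\qquad\forall z\in W_0^{1,1}(\Omega).\tag{4.3}$$

Let $B\doteq b+\Lambda t$ and $\zeta\doteq(v-B)^+$. Denote by $\langle\cdot\rangle$ the time average with normalized weight $\mathrm e^{-t/\varepsilon}$. As $\zeta\ge0$ and $\zeta(0)=0$, integration by parts gives $\langle\zeta_t\rangle\ge\langle\zeta\rangle/\varepsilon$. From $J(v)\le J(v\wedge B)$, Jensen's inequality, (2.3), and (4.3) we obtain

$$\begin{aligned}0&\ge\int_\Omega\Big(L_\varepsilon\big(\nabla b+\nabla\langle\zeta\rangle,\Lambda+\langle\zeta_t\rangle\big)-H(\nabla b)-F\langle\zeta\rangle\Big)\\&\ge\Big(\frac\Lambda{c_0}-nk-F\Big)\int_\Omega\langle\zeta\rangle=\int_\Omega\langle\zeta\rangle.\end{aligned}$$

Thus $v\le B$ a.e. By density and continuity, this holds outside one null set for all $x_0$ and $k$. Take $x_0=x$ and $k=(t+\varepsilon)^{-1/2}$. Since $H^*(0)\le0$ and $H_R\le c(1+\varepsilon k^2)$, we get $v-u_0\le H_R/k+\Lambda t\le c\sqrt{t+\varepsilon}$. $\square$

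4.2. **Key lemma.** For $v\in L^\infty(Q)$, $\theta>0$, and $y\in\mathbb R^{n+1}$ define

$$v^\theta(y)\doteq\operatorname*{ess\,sup}_{y'\in Q}\Big(v(y')-\frac{|y-y'|^2}{2\theta}\Big),\qquad v_\theta\doteq-(-v)^\theta.$$

Then $v^\theta+|y|^2/(2\theta)$ is convex and $v_\theta\le v\le v^\theta$ a.e. in $Q$. If $|v|\le M$ and $y\in\overline Q$, only points with $|y-y'|\le2\sqrt{M\theta}$ matter. We set

$$\rho\doteq3\sqrt{M\theta},\qquad Q_\rho\doteq\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\rho\}\times(\rho,T-\rho).$$

**Lemma 4.3** (Key lemma)**.** *Let $\varepsilon_j\to0$ and let $u_j$ minimize $J_{\varepsilon_j}(\cdot;g_j)$, with $|u_j|\le M$. Let $b_j\to b$ be real numbers and fix $\theta$.*

*If $g_j\le f+b_j$ and $u_j^\theta\to w$ locally uniformly, then $w$ is a regular subsolution for $f+b+\omega(\rho)$ in $Q_\rho$.*

*If $g_j\ge f+b_j$ and $(u_j)_\theta\to w$ locally uniformly, then $w$ is a regular supersolution for $f+b-\omega(\rho)$ in $Q_\rho$.*

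*Proof.* We prove the first assertion. Put $w_j\doteq u_j^\theta$ and $\tilde g_j\doteq f+b_j+\omega(\rho)$. In Steps 1 and 2, $j$ is fixed, $\varepsilon=\varepsilon_j$, and

$$A(v)\doteq\int_{Q_\rho}\mathrm e^{-t/\varepsilon}\big(L_\varepsilon(Dv)-\tilde g_jv\big).$$

*Step 1: one-sided minimality.* We claim that $\nabla w_j\in C$ a.e. in $Q_\rho$ and

$$A(w_j)\le A(w_j-\zeta)\quad\text{for all test functions }\zeta\text{ in }Q_\rho.\tag{4.4}$$

Let $(h_k)$ be dense in the open ball of radius $\rho$ in $\mathbb R^{n+1}$, and let $z_k\doteq u_j(\cdot+h_k)-|h_k|^2/(2\theta)$. Then $w_j=\sup_kz_k$ a.e. in $Q_\rho$. Indeed, $z_k\le w_j$ at Lebesgue points. Conversely, continuity of translations in $L^1$ gives $u_j(\cdot+h)-|h|^2/(2\theta)\le\sup_kz_k$ a.e. for every $|h|<\rho$, and Fubini's theorem applies. Finite maxima of the $z_k$ have spatial gradient in the closed convex set $C$, and this passes to their $L^1$ limit $w_j$.

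Translation by $h_k$ multiplies the weight by a constant, and $g_j(\cdot+h_k)\le\tilde g_j$. So the minimality of $u_j$ gives $A(z_k)\le A(z_k-\zeta')$ for all nonnegative $\zeta'\in W^{1,1}(Q_\rho)$ with compact support.

Let $v_0\doteq w_j-\zeta$, where we may assume $A(v_0)<\infty$, and let $v_k\doteq v_{k-1}\vee z_k$. Since $(z_k-v_{k-1})^+$ vanishes outside the support of $\zeta$, we have $A(z_k)\le A(v_{k-1}\wedge z_k)$. Together with the identity

$$A(v_k)+A(v_{k-1}\wedge z_k)=A(v_{k-1})+A(z_k),$$

this gives $A(v_k)\le A(v_{k-1})$. As $v_k\to w_j$ in $L^1(Q_\rho)$, (4.4) follows by lower semicontinuity.

*Step 2: removing the weight.* Let $h$ and $\zeta_j$ be as in Lemma 3.5. We use (4.4) with $\zeta=\sigma\zeta_j$, where $\sigma\doteq s\,\mathrm e^{t/\varepsilon}$. Here $s>0$ is so small that $\sigma\le1$ and $a\doteq\sigma\zeta_j/\varepsilon\le1$. We have

$$D(w_j-\sigma\zeta_j)=P'\doteq P-(0,a),\qquad P\doteq Dw_j-\sigma D\zeta_j\in C\times\mathbb R.$$

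Convexity of $L_\varepsilon$ gives

$$L_\varepsilon(P)-L_\varepsilon(Dw_j)\le\sigma\big(L_\varepsilon(Dw_j-D\zeta_j)-L_\varepsilon(Dw_j)\big)\le\sigma\big(\overline W(\nabla w_j-\nabla\zeta_j)-\overline W(\nabla w_j)+c\varepsilon\big).$$

The points $P'$ and $P'-(0,h)$ stay in a bounded subset of $C\times\mathbb R$ independent of $j$ and $s$. Let $\delta_j$ be the supremum of $\overline\psi-\psi_{\varepsilon_j}$ on that set. Convexity of $\psi_\varepsilon$ in the rate gives

$$L_\varepsilon(P)-L_\varepsilon(P')\ge\varepsilon a\,\frac{\psi_\varepsilon(P')-\psi_\varepsilon(P'-(0,h))}h\ge\sigma\zeta_j\Big(\xi_h(P')-\frac{\delta_j}h\Big).$$

Insert both estimates into (4.4) and note that $\mathrm e^{-t/\varepsilon}\sigma=s$. Dividing by $s$ and letting $s\to0$, we find

$$\int_{Q_\rho}\Big(\overline W(\nabla w_j-\nabla\zeta_j)-\overline W(\nabla w_j)+\big(\tilde g_j-\xi_h(Dw_j)\big)\zeta_j\Big)\ge-c\Big(\varepsilon_j+\frac{\delta_j}h\Big).$$

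*Step 3: the limit.* By Lemma 2.1, $\delta_j\to0$, so (3.4) holds with $g=f+b+\omega(\rho)$. The convex functions $w_j+|y|^2/(2\theta)$ converge locally uniformly. Hence $w$ is semiconvex and $Dw_j\to Dw$ a.e. Lemma 3.5 concludes the proof. $\square$

4.3. **Proof of Theorem 1.1.** *Step 1: relaxed minimizers.* Let $\varepsilon_j\to0$, let $g_j\to f$ in $L^\infty(Q)$, and let $u_j$ minimize $J_{\varepsilon_j}(\cdot;g_j)$. By (4.2), $u_0$ and all $u_j$ are bounded by some $M$. Let $\theta$ run through $1/k$, $k\in\mathbb N$. Along a diagonal subsequence,

$$u_j^\theta\to w^\theta,\qquad(u_j)_\theta\to w_\theta\qquad\text{locally uniformly, for all }\theta.\tag{4.5}$$

As $\theta\downarrow0$, $w^\theta$ decreases and $w_\theta$ increases, and $w_\theta\le w^\theta$ on $\overline Q$. For small $\theta$, (4.2) gives

$$u_0-c\sqrt\rho\le w_\theta\le w^\theta\le u_0+c\sqrt\rho\quad\text{where } t\le\rho\ \text{ or }\operatorname{dist}(x,\partial\Omega)\le\rho.\tag{4.6}$$

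By Lemma 4.3, $w^\theta$ is a regular subsolution for $f+\omega(\rho)$ and $w_\theta$ is a regular supersolution for $f-\omega(\rho)$ in $Q_\rho$. Lemma 3.3 and (4.6) yield

$$0\le w^\theta-w_\theta\le c\sqrt\rho+2T\omega(\rho)/\kappa\quad\text{on }\overline\Omega\times[0,T-\rho].$$

Hence $w^\theta$ and $w_\theta$ converge locally uniformly on $\overline\Omega\times[0,T)$ to the same function $u$. By Definition 3.2 and (4.6), $u$ solves (1.6). By Corollary 3.4 it is the only solution.

From $(u_j)_\theta\le u_j\le u_j^\theta$ we get $u_j\to u$ in $L^\infty(\Omega\times(0,T'))$ for all $T'<T$, hence also in $L^1(Q)$. By uniqueness the whole sequence converges. With $g_j=f$, and in view of Proposition 2.3, this proves the assertion on relaxed minimizers.

*Step 2: approximate minimizers.* By Proposition 2.3 and (1.3),

$$J_\varepsilon(v_\varepsilon;f)\le\varepsilon I_\varepsilon(v_\varepsilon)\le\min J_\varepsilon(\cdot;f)+\varepsilon\beta_\varepsilon\mathrm e^{-T/\varepsilon}.\tag{4.7}$$

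We use the Brøndsted-Rockafellar theorem [BR65]. It states that, if $v$ minimizes a convex lower semicontinuous function on a Banach space up to an error $ab$, with $a,b>0$, then some point within distance $a$ of $v$ has a subgradient of norm at most $b$. In $L^1(Q)$ this provides $u_\varepsilon$ and $k_\varepsilon\in\partial J_\varepsilon(u_\varepsilon;f)$ with

$$\|u_\varepsilon-v_\varepsilon\|_{L^1(Q)}\le\beta_\varepsilon,\qquad\|k_\varepsilon\|_{L^\infty(Q)}\le\varepsilon\mathrm e^{-T/\varepsilon}.$$

So $u_\varepsilon$ minimizes $J_\varepsilon(\cdot;g_\varepsilon)$ with $g_\varepsilon\doteq f+\mathrm e^{t/\varepsilon}k_\varepsilon$, and $\|g_\varepsilon-f\|_\infty\le\varepsilon$. Step 1 gives $u_\varepsilon\to u$ in $L^1(Q)$, and therefore $v_\varepsilon\to u$. $\square$

## 5. Extensions and comments

5.1. **Nonconvex kinetics.** If $\psi$ is not convex in the rate, then $\overline\psi(p,\cdot)$ may have affine pieces and (H2) may fail. The causal limit still exists for all but countably many levels of the force.

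**Theorem 5.1** (Convergence without uniform convexity)**.** *Assume* (2.1) *and* (H1). *For every $b\in\mathbb R$ outside a countable set there is $u_b\in L^\infty(Q)$ such that all approximate minimizers for the force $f+b$ converge to $u_b$ in $L^1(Q)$. Almost everywhere, $u_b$ is a decreasing limit of regular subsolutions and an increasing limit of regular supersolutions, on cylinders exhausting $Q$ and for forces tending uniformly to $f+b$.*

*Proof.* Call *$b$-sequence* a sequence of minimizers of $J_{\varepsilon_j}(\cdot;g_j)$, with $\varepsilon_j\to0$ and $g_j\to f+b$ in $L^\infty(Q)$, for which (4.5) holds. Set $\overline u\doteq\lim_{\theta\to0}w^\theta$ and $\underline u\doteq\lim_{\theta\to0}w_\theta$. Then

$$\underline u\le\liminf u_j\le\limsup u_j\le\overline u\quad\text{a.e. in }Q.$$

Take a $b$-sequence and a $b'$-sequence with $b<b'$, and mark the objects of the latter by a prime. For small $\theta$ we have $b+\omega(\rho)<b'-\omega(\rho)$. By Lemma 4.3, we may apply Lemma 3.3 with $\kappa=0$ and any $\gamma>0$. With (4.6) this gives $w^\theta\le w'_\theta+c\sqrt\rho$ in $Q_\rho$. Hence $\overline u\le\underline u'$ in $Q$.

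Now fix one $b$-sequence for each $b$, and let $u_b$ be its lower limit $\underline u$. The function $b\mapsto\int_Qu_b$ is nondecreasing, so it is continuous outside a countable set. Every $b$-sequence satisfies

$$u_{b-\delta}\le\underline u\le\overline u\le u_{b+\delta}\qquad\forall\delta>0.$$

At a continuity point this forces $\underline u=\overline u=u_b$ a.e., and so $u_j\to u_b$ in $L^1(Q)$. Since (4.5) can always be achieved along a subsequence, Step 2 of Subsection 4.3 concludes the proof. $\square$

5.2. **The continuity condition.** Condition (H1) can fail for $n\ge2$. Take $n=2$, linear kinetics, and

$$W(q)=(|q-e_1|+|q+e_1|-2)^2,\qquad m(q)=1+\min\{q_1^2,1\}.$$

Then $\overline m=2$ on the segment $[-e_1,e_1]$, whereas $\overline m(p)=m(p)$ for $p_2\ne0$.

Whenever $\overline m$ is discontinuous, the effective law is unstable under uniform limits. Indeed, for $f=1$ the planes $p_j\cdot x+\overline m(p_j)t$ solve it, and they can converge to a plane which does not. We do not know whether approximate minimizers still converge in this case.

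5.3. **The tolerance.** The exponential rate in (1.3) cannot be lowered. Indeed, let $T'<T$ and freeze a relaxed minimizer at its value at a time in $(T',T)$ at which its energy is at most its weighted mean over $(T',T)$. By (4.2), this changes $J_\varepsilon/\varepsilon$ only through the tail of the integral. Errors of the size of that tail carry no information on the trajectory near $T$. On the other hand, (1.3) is less demanding than the tolerance $\mathrm o(\varepsilon^2\mathrm e^{-T/\varepsilon})$ of [MS11, Thm. 5.4]. This comment is not used below.

## 6. Selection of the microstructure

We now prove Theorem 1.2 and work under its assumptions. The scalar product of $L^2(\Omega)$ is denoted by $(\cdot,\cdot)$.

6.1. **The limit is a strong solution.** Let $g_0\in\partial\phi(u_0)$ be bounded and $b\doteq\|g_0-f\|_\infty$. Since $L_\varepsilon(p,r)\ge L_\varepsilon(p,0)=\overline W(p)$, the constant trajectory $u_0$ minimizes $J_\varepsilon(\cdot;g_0)$ for every $\varepsilon$. By Lemma 4.3, $u_0^\theta$ is a regular subsolution for $f+b+\omega(\rho)$, and $(u_0)_\theta$ is a regular supersolution for $f-b-\omega(\rho)$. Compare them with $w_\theta$ and $w^\theta$ from (4.5) and let $\theta\to0$. This gives

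$$|u(t)-u_0|\le bt/\kappa.$$

By (4.2) we also have $|u|\le c\operatorname{dist}(\cdot,\partial\Omega)$. Translates of $u$ are solutions for the translates of $f$, and $f$ is Lipschitz. Apply Corollary 3.4 to $u$ and its translates, first in time and then in space with $G=\Omega\cap(\Omega-h)$. It follows that $u$ is Lipschitz on $Q$.

By the uniform convergence in Subsection 4.3, $w^\theta=u^\theta$ in $Q_\rho$. Let $u$ and all $u^\theta$ be differentiable at $y\in Q$. For small $\theta$, the vector $Du^\theta(y)$ maximizes

$$k\mapsto\frac{u(y+\theta k)-u(y)}\theta-\frac{|k|^2}2.$$

It is therefore bounded by $2\operatorname{Lip}u$ and tends to $Du(y)$. Since $\xi_h\le\xi^-$, Lemma 3.5 applies to the subsolutions $u^\theta$ on every cylinder $U\Subset Q$. Hence $u$ is a subsolution for $f$ in $Q$, and likewise a supersolution. Here $\xi^\pm(Du)=\xi$.

Let $v\in C_c^\infty(\Omega)$ with $\nabla v\in C$, let $\eta\in C_c^\infty(0,T)$ with $0\le\eta\le1$, and let $\delta>0$. Test (3.1) with $\eta(u-v-\delta)^+$ and (3.2) with $\eta(v-u-\delta)^+$. Use the convexity of $\overline W$, add, and let $\delta\to0$. The result is

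$$\int_0^T\eta\,\big(\phi(v)-\phi(u)-(f-\xi,v-u)\big)\ge0.$$

By separability in $C^1$, for a.e. $t$ the bracket is nonnegative for all such $v$. The operators (2.5) extend this to all $v$ with $\phi(v)<\infty$, which proves (1.7).

The chain rule for convex functionals [Bre73, Lemma 3.3] now gives $\frac{\mathrm d}{\mathrm dt}\phi(u)=(f-\xi,u_t)$. Multiplying by $1-t/T$ and integrating, we obtain

$$\int_Q\Big(1-\frac tT\Big)\xi u_t=\phi(u_0)-\frac1T\int_0^T\phi(u)+\int_Q\Big(1-\frac tT\Big)fu_t.\tag{6.1}$$

6.2. **Estimate of the dissipation.**

**Lemma 6.1.** *The derivatives $\partial_tv_\varepsilon$ are bounded in $L^2(Q)$ as $\varepsilon\to0$, and*

$$\limsup_{\varepsilon\to0}\int_Q\Big(1-\frac tT\Big)\frac{|\partial_tv_\varepsilon|^2}{m(\nabla v_\varepsilon)}\le\int_Q\Big(1-\frac tT\Big)\xi u_t.\tag{6.2}$$

*Proof.* Write $v=v_\varepsilon$ and extend $f$ beyond $T$ as a bounded $C^1$ function. Set

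$$\mathcal D(s)\doteq\int_\Omega\frac{|v_t(s)|^2}{2m(\nabla v(s))},\qquad\mathcal E(t,s)\doteq\int_\Omega W(\nabla v(s))-(f(t),v(s))+c_1.$$

By superlinearity and Poincaré's inequality we can fix $c_1$, independent of $v$, so that $\mathcal E\ge0$. Adding $c_1$ to the energy changes $I_\varepsilon$ by a constant. Call the resulting functional $\hat I$. Comparison with $u_0$ in (4.7) gives

$$\limsup_{\varepsilon\to0}\hat I(v)\le\phi(u_0)-(f(0),u_0)+c_1.\tag{6.3}$$

Fix $0<\lambda<1/T$ and put

$$k(s)\doteq\mathrm e^{-s/\varepsilon},\qquad\eta(s)\doteq1-\lambda s,\qquad\chi\doteq\eta-k,\qquad a\doteq\sqrt{\beta_\varepsilon}\,\mathrm e^{-T/\varepsilon}.$$

Define $\tau(s)$ by $\mathrm e^{-\tau/\varepsilon}=k-a\chi$. The functions $\chi$ and $\varepsilon\chi'$ are bounded, and $a/k\to0$ uniformly. Hence, uniformly on $[0,T]$,

$$\tau'\mathrm e^{-\tau/\varepsilon}=k+a\varepsilon\chi'=k\,(1+\mathrm o(1)),\qquad\tau-s=\frac{\varepsilon a\chi}k(1+\mathrm o(1)),$$

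$$\frac{\mathrm e^{-\tau/\varepsilon}}{\tau'}=\frac{(k-a\chi)^2}{k+a\varepsilon\chi'}=k-a\big(2\chi+\varepsilon\chi'+\mathrm o(1)\big).$$

For small $\varepsilon$, $\tau$ is increasing, $\tau(0)=0$, and $\tau(T)\ge T$. So $\tilde v\doteq v\circ\tau^{-1}$, restricted to $(0,T)$, belongs to $K(u_0)$. As $\mathcal D$ and $\mathcal E$ are nonnegative,

$$\hat I(v)-a\sqrt{\beta_\varepsilon}\le\hat I(\tilde v)\le\int_0^T\Big(\frac{\mathrm e^{-\tau/\varepsilon}}{\tau'}\mathcal D(s)+\frac{\tau'\mathrm e^{-\tau/\varepsilon}}\varepsilon\mathcal E(\tau(s),s)\Big)\mathrm ds.$$

Subtract $\hat I(v)=\int_0^Tk\,(\mathcal D+\mathcal E(s,s)/\varepsilon)$ and divide by $a$. Since $v$ is bounded in $L^1(Q)$, we get

$$\int_0^T\big(2\chi+\varepsilon\chi'+\mathrm o(1)\big)\mathcal D\le\int_0^T\big(\chi'\mathcal E(s,s)-\chi\,(f_t,v)\big)+\mathrm o(1).$$

Now $2\chi+\varepsilon\chi'=2\eta-\varepsilon\lambda-k$ and $\chi'=-\lambda+k/\varepsilon$. Therefore

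$$\int_0^T\Big(\big(2\eta+\mathrm o(1)\big)\mathcal D+\lambda\,\mathcal E(s,s)\Big)\le\hat I(v)-\int_0^T\chi\,(f_t,v)+\mathrm o(1).$$

As $\eta\ge\eta(T)>0$, this proves the $L^2$ bound. To pass to the limit, use (6.3), the convergence $v\to u$ in $L^1(Q)$, and $\liminf\int_QW(\nabla v)\ge\int_0^T\phi(u)$. After an integration by parts in time,

$$\limsup_{\varepsilon\to0}\int_0^T2\eta\,\mathcal D\le\phi(u_0)-\lambda\int_0^T\phi(u)+\int_Q\eta fu_t+\eta(T)\big(c_1-(f(T),u(T))\big).$$

Use $\eta(t)\ge1-t/T$ on the left, let $\lambda\uparrow1/T$, and apply (6.1). $\square$

6.3. **Convergence of the energy.** By (4.1) and (4.7), $\|\partial_t(v_\varepsilon-B)^+\|^2_{L^2(Q)}\le c_0\beta_\varepsilon$ for a fixed bounded barrier $B$. The same holds from below. So $v_\varepsilon$ is uniformly bounded up to a term which vanishes in $L^2(Q)$. Theorem 1.1 then gives $v_\varepsilon\to u$ in $L^2(Q)$. With Lemma 6.1, $v_\varepsilon\to u$ weakly in $H^1(0,T;L^2(\Omega))$ and, by interpolation, strongly in $C([0,T];L^2(\Omega))$.

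Write again $v=v_\varepsilon$. Let $z\doteq v+\sigma(u-v)\in K(u_0)$, where $\sigma\doteq\varepsilon\mathrm e^{(t-T)/\varepsilon}$. Then

$$Dz=(1-\sigma)Dv+\sigma Du+\big(0,\sigma(u-v)/\varepsilon\big).$$

By convexity, (2.2), and $\sigma\le\varepsilon$,

$$L_\varepsilon(Dz)\le(1-\sigma)\ell_\varepsilon(Dv)+\sigma L_\varepsilon(Du)+c\sigma|u-v|\big(1+|v_t|+|u-v|\big).$$

Insert this into $\varepsilon I_\varepsilon(v)\le J_\varepsilon(z;f)+\varepsilon\beta_\varepsilon\mathrm e^{-T/\varepsilon}$ and divide by the constant $\mathrm e^{-t/\varepsilon}\sigma=\varepsilon\mathrm e^{-T/\varepsilon}$. We obtain

$$\int_Q\ell_\varepsilon(Dv)\le\int_QL_\varepsilon(Du)+c\int_Q|u-v|\big(1+|v_t|+|u-v|\big)+\beta_\varepsilon.$$

Consequently,

$$\limsup_{\varepsilon\to0}\int_QW(\nabla v_\varepsilon)\le\int_Q\overline W(\nabla u).\tag{6.4}$$

6.4. **Proof of Theorem 1.2.** Only (1.8) and (1.9) remain. By (6.4) the gradients $\nabla v_\varepsilon$ are equi-integrable. So every sequence $\varepsilon\to0$ has a subsequence along which they generate a Young measure $\nu$, with barycenter $\nabla u$. By lower semicontinuity and (6.4),

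$$\int_Q\int W\,\mathrm d\nu\le\int_Q\overline W(\nabla u).$$

The opposite inequality holds pointwise. Hence $\nu\in\mathcal M(\nabla u)$ a.e.

Next, $m(\nabla v_\varepsilon)\to\int m\,\mathrm d\nu$ weakly$^*$ in $L^\infty(Q)$. Expand the square below, and use (6.2), the weak convergence of $\partial_tv_\varepsilon$, and $u_t=\overline m(\nabla u)\xi$. This gives

$$\limsup\int_Q\Big(1-\frac tT\Big)\frac{|\partial_tv_\varepsilon-m(\nabla v_\varepsilon)\xi|^2}{m(\nabla v_\varepsilon)}\le\int_Q\Big(1-\frac tT\Big)\Big(\int m\,\mathrm d\nu-\overline m(\nabla u)\Big)\xi^2.$$

The left-hand side is nonnegative, while by (1.5) the integrand on the right is nonpositive. So both vanish. This proves (1.9), and also (1.8), since the sequence was arbitrary. $\square$

## 7. Applications

7.1. **Prescribed slopes.** Let $W$ be the indicator function of a compact set $S$ with $0\in\operatorname{int}\operatorname{co}S$, and let the kinetics be linear. Assume that $S$ is finite or that $n=1$. Then (H1) and (H2) hold, $C=\operatorname{co}S$, and $\overline m$ is the concave envelope of $m|_S$. For $f=1$ and $u_0=0$ the causal limit is

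$$u(x,t)=\min\{\overline m(0)\,t,\ d(x)\},\qquad d\doteq\inf_l\ \max\{s:s\nabla l\in C\}\;l,\tag{7.1}$$

where $l$ runs over the supporting functions.

To check this, note that $d$ is concave, has gradient in $C$, and vanishes on $\partial\Omega$. By the separation argument of Lemma 4.1, it is the largest function with $\phi<\infty$. If the integral in (3.2) is finite, then $u+\zeta\le d$, so $\zeta=0$ on $\{u=d\}$. Elsewhere $\xi=1$. Hence the concave function $u$ is a regular supersolution. Moreover, $Du$ takes values in the closed convex set $\{(p,r):p\in C,\ r\le\overline m(p)\}$. So do the gradients of the mollifications of $u$, which are therefore regular subsolutions.

7.2. **Bars with two or three phases.** Let $\Omega=(-1,1)$. For the bistable bar of [CO08], $S=\{-1,1\}$. If the two phases have mobilities $m_\pm$, then

$$\overline m(p)=\frac{m_++m_-}2+\frac{m_+-m_-}2\,p.$$

A contrast in mobility thus produces a transport term in the mixed region. For $m_\pm=1$, (1.7) is the gradient flow found in [MS11, Subsec. 7.5].

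Now let $S=\{-1,0,1\}$, $m(\pm1)=1$, and $m(0)=2$, so that $\overline m(p)=2-|p|$. For $f=1$ and $u_0=0$, consider

$$\min\{2t,\ 1-|x|\}\qquad\text{and}\qquad\min\{2t,\ t+|x|,\ 1-|x|\}.$$

For both functions, $f-\xi$ is the characteristic function of $\{u=1-|x|\}$, which belongs to $\partial\phi(u)$. So both solve (1.7) and satisfy the energy identity. By (7.1), the WED functionals select the first.

7.3. **Surface roughening.** The film model of [CO08] and [MS11, Subsec. 7.6] has $\Omega=(0,1)^2$ and $S=\{\pm e_1,\pm e_2\}$. For $p\in\operatorname{int}C$, the energy does not determine the proportions of the four facets. Let $m(\pm e_1)=m_1>m_2=m(\pm e_2)$. Then

$$\overline m(p)=m_1-(m_1-m_2)|p_2|,$$

and the maximizer in (1.5) is unique. Its weights are

$$\nu(\{\pm e_2\})=p_2^\pm,\qquad\nu(\{\pm e_1\})=\tfrac12\big(1-|p_2|\pm p_1\big).$$

For $u_0=0$ and any $f\in C^1(\overline Q)$, Theorem 1.2 shows that these are the limiting volume fractions wherever the film moves. In particular, on the rising plateau of (7.1) only the facets $\pm e_1$ survive, however small $m_1-m_2$ is.

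7.4. **Finite energy densities.** For $W(q)=(1-|q|^2)^2$ in any dimension, $\overline W$ vanishes on the unit ball and $\mathcal M(p)=\{\delta_p\}$ for $|p|\ge1$. This is case (c) of Proposition 2.2. Theorem 1.1 applies to every continuous mobility bounded between positive constants. Outside the ball $\overline m=m$, and inside it $\overline m$ is the concave envelope of the values of $m$ on the unit sphere.

For this density, and for a generic smooth superlinear one, Theorem 5.1 applies to every $\psi$ satisfying (2.1c).

7.5. **A convex energy.** Microstructure can also be created by the dissipation alone. Let $\Omega=(-1,1)$, $S=[-1,1]$, and $m(q)=1+q^2$ on $S$. Then $W$ is convex, but $\overline m\equiv2$. For $f=1$ and $u_0=0$, the plateau in (7.1) rises with speed $2$, whereas (1.1) prescribes the speed $m(0)=1$. With slope-dependent dissipation, the causal limit may therefore fail to solve (1.1) even for a convex energy.
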